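# Crowding Out Memory: Equilibrium Payoffs with an Oblivious Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract**

An oblivious automaton with $k$ states plays a repeated game against an automaton with about $2^{\theta k}$ states. Neyman proved that the limit value of the zero-sum game is given by a distortion-rate function, and stated a folk theorem for the non-zero-sum game. That folk theorem fails, because an oblivious player cannot punish. We ask what such a player can sustain instead.

Suppose that her actions carry a payoff-irrelevant message, long enough to name an action of her opponent. For every stage game and every $\theta>0$ we determine the limit payoffs of the approximate equilibria that tolerate a small change in $\theta$. They are generated by the distributions on action pairs that meet three conditions. The opponent gains nothing by relabeling his actions, he receives at least his rate-distortion payoff, and the oblivious player receives at least her individually rational payoff. The mutual information between the two actions may exceed $\theta$.

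The proof constructs a random cycle in which advice to the opponent is hidden behind a key that fills his memory. Although he sees the cycle infinitely often, no schedule of forgetting and relearning the key helps him. For games without messages we give inner and outer bounds.

## 1 Introduction

A supplier follows a fixed cyclic schedule, and a customer with limited memory tries to anticipate it. The supplier never reacts to the customer, so she has no threats to make. By designing the schedule, however, she decides what is worth remembering. This paper measures how much control that gives her.

Let $G=\langle I,J,g\rangle$ be a two-person game with payoffs $g=(g^1,g^2)$. In the undiscounted repeated game $G[k,n]$, player 1 chooses an oblivious automaton with $k$ states and player 2 chooses an automaton with $n$ states. Let $\mathcal Q(p,\theta)$ be the set of distributions on $I\times J$ with first marginal $p$ and mutual information at most $\theta$, and put
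$$
w(p,\theta)=\max_{Q\in\mathcal Q(p,\theta)}g^2(Q),\qquad v(\theta)=\max_p\min_{Q\in\mathcal Q(p,\theta)}g^1(Q).
$$
Neyman [11] proves that in the zero-sum case the value of $G[k,n]$ tends to $v(\theta)$ as $k\to\infty$ and $\frac{\log n}{k}\to\theta$. The case $\theta=0$ goes back to Ben-Porath [1], and the threshold for perfect prediction is studied in [12]. Peretz [15] studies the time and memory needed to learn the length of the cycle.

For non-zero-sum games, [11, Section 6] states that the equilibrium payoffs converge to the set of feasible and individually rational payoffs. This is not correct. Nothing that player 2 does affects the play of player 1, so in the prisoner's dilemma he defects, and mutual defection gives the only equilibrium payoff. The zero-sum results of [11] are unaffected.

What, then, are the equilibrium payoffs? The zero-sum theory suggests that player 2 acts like a rationally inattentive agent [18]: he faces a distribution $p$ and selects a maximizer for $w(p,\theta)$. We show that player 1 can make the selection for him, and from a much larger set. Call $Q$ *obedient* if each action $j$ that it uses is a best reply to $Q(\cdot\mid j)$. When player 1 can send messages, the equilibrium payoffs are generated by the distributions $Q$ such that
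$$
Q\text{ is obedient},\qquad g^2(Q)\ge w(Q_I,\theta),\qquad g^1(Q)\ge v(\theta).\tag{1}
$$

The difficulty is that player 1 has no fresh randomness. Whatever she leaves uncertain is repeated in every cycle, and player 2 could use any spare memory to learn it. She therefore hides her advice behind a key of almost $\theta k$ bits. We must show that player 2 cannot gain by keeping part of the key, by storing it in disguised form, or by dropping it and recovering it later from the play.

Filling an opponent's memory is a classical device in games played by automata [9, 10, 14, 20]; see also [4]. There the sender tests the opponent's recall and punishes a failure. Our sender observes nothing, so the receiver must prefer the key to every other use of his memory. Persson [16] studies information overload as a means of concealment in a model of costly attention. A key about as long as the observer's memory also underlies the generator of Nisan and Zuckerman [13], whose observer reads the output once. Encrypted recommendations appear in [6], and coding through actions in [3]. Obedience is the incentive constraint of Bayesian persuasion [8]. It also appears in dynamic sender-receiver games [7, 17], where states are exogenous and the sender is disciplined by frequency tests.

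## 2 Preliminaries

The sets $I$ and $J$ are finite, $g^1$ and $g^2$ take values in $[0,1]$, and logarithms are to base 2. For $Q\in\Delta(I\times J)$ we write $Q_I,Q_J$ for its marginals, $g(Q)$ for the expected payoff, $H_Q(i\mid j)$ for the conditional entropy, and $\mathcal I(Q)=H(Q_I)-H_Q(i\mid j)$ for the mutual information. Distances between distributions are in the $\ell_1$ norm.

An *automaton* of player 2 has a set of states $M$, an initial state, an action function $M\to J$, and a transition function $M\times I\to M$. The set of automata with at most $n$ states is $\mathcal A(n)$.

An *oblivious automaton* of player 1 is identified with the sequence that it plays. Thus $\mathcal A^o(k)$ is the set of eventually periodic sequences $s=(i_1,i_2,\dots)$ whose preperiod and period add up to at most $k$. This set is closed under deletion of initial segments. The limiting empirical distribution of $s$ is $p(s)$, and that of the play of $s$ against $\tau$ is $Q(s,\tau)$. We extend $Q(\cdot,\cdot)$ bilinearly to mixed strategies. The game $G[k,n]$ has pure strategy sets $\mathcal A^o(k)$ and $\mathcal A(n)$, and payoff $g(\sigma,\tau)=g(Q(\sigma,\tau))$.

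The parameter $\theta$ specifies the memory only to first order, and we consider equilibria that need no finer specification.

**Definition.** Let $\theta>0$. A vector $z\in\mathbb R^2$ is a *$\theta$-equilibrium payoff* if for every $\varepsilon>0$ there is $\delta>0$ with the following property. For all large $k$, some pair of mixed strategies, with payoff within $\varepsilon$ of $z$ in each coordinate, is an $\varepsilon$-equilibrium of every game $G[k,n]$ with $|\frac{\log n}{k}-\theta|\le\delta$. The set of these payoffs is $E_G(\theta)$.

Let $d\le\min(|I|,|J|)$ be the least size of a subset of $J$ that contains a best reply to every $i\in I$. The functions $v$ and $w$ are continuous, and $w(p,\cdot)$ is nondecreasing and concave [2, 11]. For $\theta\ge\log d$,
$$
w(p,\theta)=w(p,\infty):=\sum_i p(i)\max_j g^2(i,j).
$$
By [11, Proposition 1], player 1 can guarantee $v(\frac{\log n}{k})$ in $G[k,n]$. Put
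$$
b(Q)=\sum_j\max_{j'}\sum_iQ(i,j)g^2(i,j').
$$
This is the most that player 2 can obtain from $Q$ by relabeling his actions through a map $J\to J$. We have $b(Q)\ge g^2(Q)$, with equality exactly when $Q$ is obedient.

We use the following standard facts about types [2, Chapter 2]. An *$r$-type* is the empirical distribution of a string of length $r$. There are at most $(r+1)^{|I||J|}$ of them on $I\times J$. Given such a type $R$, let $X\subset I^r$ and $U\subset J^r$ be the sets of strings of types $R_I$ and $R_J$. For $u\in U$, let $X(u)$ be the set of $x$ such that $(x,u)$ has type $R$. Its size $A$ does not depend on $u$, and
$$
|X|\ge\frac{2^{rH(R_I)}}{(r+1)^{|I|}},\qquad \frac{2^{rH_R(i\mid j)}}{(r+1)^{|I||J|}}\le A\le 2^{rH_R(i\mid j)}.\tag{2}
$$
If $x\in X$ and $u$ is uniform on $U$, then by symmetry $\Pr(x\in X(u))=A/|X|$.

We also use Hoeffding's inequality [5] in its martingale form. If $\xi_1,\dots,\xi_m$ take values in $[0,1]$ and the conditional expectation of $\xi_t$ given the past is at most a constant $\mu_t$, then $\Pr(\sum_t(\xi_t-\mu_t)>a)\le e^{-2a^2/m}$ for $a>0$.

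## 3 The results

The first proposition gives necessary conditions. It applies in particular to exact equilibria.

**Proposition 1** *Let $\frac{\log n_k}{k}\to\theta\ge0$, and let $(\sigma_k,\tau_k)$ be an $\varepsilon_k$-equilibrium of $G[k,n_k]$ with $\varepsilon_k\to0$. Every limit point $Q$ of $Q(\sigma_k,\tau_k)$ is obedient and satisfies*
$$
g^1(Q)\ge v(\theta),\qquad g^2(Q)\ge \operatorname{vex}w(Q_I,\theta),
$$
*where $\operatorname{vex}w(\cdot,\theta)$ is the convex envelope of $w(\cdot,\theta)$.*

In the prisoner's dilemma, obedience forces player 2 to defect, and the first inequality then forces player 1 to defect.

The next proposition is the main step. An *$R$-test* is an automaton of player 2 with an absorbing state called *reject*, such that on every sequence that is never rejected the play has limiting empirical distribution $R$. Put
$$
\kappa(Q)=\max\Big\{1,\frac{\log d}{H_Q(i\mid j)}\Big\},
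$$
with $\kappa(Q)=\infty$ if $H_Q(i\mid j)=0$.

**Proposition 2** *Let $Q\in\Delta(I\times J)$, $\theta>0$ and $\varepsilon>0$. There are $\delta>0$ and $R$ with $\|R-Q\|\le\varepsilon$ such that the following holds for all large $k$. There are $k'\le k$ and a mixture $\sigma$ of $k'$-periodic sequences such that*

*(a) some $R$-test with at most $2^{(\theta-\delta)k}$ states rejects no sequence in the support of $\sigma$, and*

*(b) every automaton $\tau$ with at most $2^{(\theta+\delta)k}$ states satisfies*
$$
g^2(\sigma,\tau)\le\max\{b(Q),\,w(Q_I,\kappa(Q)\theta)\}+\varepsilon .
$$

The two terms in (b) correspond to two uses of memory. Player 2 can decode the advice, or he can memorize an approximation of the cycle. When $\kappa(Q)=1$, the proposition says that he can do no better than the better of the two.

We now state the main result. Define
$$
\begin{aligned}
\mathcal O(\theta)&=\{Q\text{ obedient}: g^2(Q)\ge w(Q_I,\theta)\},\\
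\mathcal O^*(\theta)&=\{Q\text{ obedient}: g^2(Q)\ge w(Q_I,\kappa(Q)\theta)\}.
\end{aligned}
$$
For a set $\mathcal S$ of distributions, let $\Pi_\theta(\mathcal S)$ be the union of the segments $[g(Q'),g(Q'')]$ over all $Q',Q''\in\mathcal S$ with
$$
g^1(Q')=g^1(Q'')\ge v(\theta).
$$
These segments are the lotteries that player 1 is willing to carry out herself. For a finite set $C$, let $G_C$ be the game in which player 1 chooses a pair in $I\times C$, player 2 observes the pair, and the second coordinate does not affect payoffs.

**Theorem 1** *Let $\theta>0$. For every game $G$,*
$$
\Pi_\theta(\mathcal O^*(\theta))\subset E_G(\theta)\subset\Pi_\theta(\mathcal O(\theta)).\tag{3}
$$
*If $|C|\ge d$, then*
$$
E_{G_C}(\theta)=\Pi_\theta(\mathcal O(\theta)),\tag{4}
$$
*where the right-hand side is computed in $G$.*

Formula (4) is the characterization announced in (1). If either player has two actions, one bit of talk per stage is enough. Without any messages, (3) sustains every $Q$ that satisfies (1) and $H_Q(i\mid j)\ge\log d$. It also sustains, for all small $\theta$, every obedient $Q$ with $g^1(Q)\ge v(0)$ and $g^2(Q)>w(Q_I,0)$.

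**Example.** Let $I=J=\{0,1\}$. Player 1 supplies low or high quality, and player 2 declines or buys. Player 2 earns 1 if $j=i$, player 1 earns 1 if $(i,j)=(0,1)$, and all other payoffs are 0. Let $0<\theta<1$, and let $D<1/2$ have binary entropy $1-\theta$. Then $v(\theta)=0$ and $w(p,\theta)\ge1-D$, with equality only for uniform $p$. Every $Q$ with uniform first marginal and error probability at most $D$ is obedient. Hence, with one bit of talk, the equilibrium payoffs form the triangle
$$
0\le z_1\le 1-z_2\le D.
$$
On the side $z_2=1-D$, the only element of $\mathcal O(\theta)$ with mutual information at most $\theta$ is the symmetric one, by the equality case of Fano's inequality. It gives player 1 the payoff $D/2$. With a key she obtains $D$: player 2 errs just as often, but every error is in her favor.

The following lemma is [11, Theorem 1, (9)]. We include a short proof because its dependence on $p(s)$ is essential here.

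**Lemma 1** *Let $\theta>0$ and $\pi:I\times J\to\mathbb R$. There are automata $\rho_k\in\mathcal A(2^{\theta k})$ such that, uniformly in $s\in\mathcal A^o(k)$,*
$$
\pi(Q(s,\rho_k))\ge\max_{Q\in\mathcal Q(p(s),\theta)}\pi(Q)-o(1).
$$

## 4 Proofs

### 4.1 Proof of Lemma 1

Fix $0<\eta<\theta$. The automaton first waits $k$ stages. The rest of $s$ is periodic and has a period in $(k/2,k]$. Let $L$ be a prime in $(k,2k]$. For any $t>k$, the stages $t,t+L,\dots,t+(k-1)L$ cover all residues modulo the least period. So a number $a\le k$ is a period if and only if the action at each of these stages recurs $a$ stages later. With polynomially many states, the automaton can therefore find a period $a>k/2$ and then compute $p=p(s)$ by counting.

By the type covering lemma [2, Lemma 9.1], for large $k$ and each $a$-type $p$ there is a list of at most $2^{(\theta-\eta/2)a}$ strings in $J^a$ with the following property. Against each string of type $p$, one of them yields average $\pi$-payoff at least $\max_{\mathcal Q(p,\theta-\eta)}\pi$.

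The automaton plays the listed strings in consecutive periods, counts the action pairs, and repeats forever the first string that reaches this level. It needs $k^{O(1)}2^{(\theta-\eta/2)k}$ states. Since $\eta$ is arbitrary, the lemma follows by uniform continuity. □

### 4.2 Proof of Proposition 1

Composing the action function of an automaton with a map $J\to J$ changes neither its size, nor its sequence of states, nor the play of player 1. Hence $b(Q)\le g^2(Q)$, and $Q$ is obedient. Player 1 can guarantee $v(\frac{\log n_k}{k})$, so $g^1(Q)\ge v(\theta)$.

If $\theta=0$, the last inequality of the proposition follows from obedience. If $\theta>0$, apply Lemma 1 with $\pi=g^2$ and rates increasing to $\theta$. This gives
$$
g^2(\sigma_k,\tau_k)\ge E_{\sigma_k}w(p(s),\theta)-o(1).
$$
Replace $w(\cdot,\theta)$ by any affine function below it and pass to the limit. □

### 4.3 Random keys

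Fix an $r$-type $R$, with $X,U,X(u)$ and $A$ as in Section 2, and assume $A\ge2$. Put
$$
c=(r+1)^{|I|(|J|+1)},\qquad \kappa_r=\max\Big\{1,\frac{r\log d}{\log A}\Big\}.
$$
Elements of $X$ are called *words*. A *strategy* for $m$ stages is a function from strings over $I$ of length less than $m$ to $J$. For a word $x$ and a strategy $\psi$ for $r$ stages, let $e(x,\psi)$ be the type of the resulting play. Define its *score* by
$$
S(x,\psi)=\min\{r\,\mathcal I(e(x,\psi)),\ \log A\}.
$$

**Lemma 2** *For every strategy $\psi$ for $r$ stages,*
$$
g^2(e(x,\psi))\le w\big(R_I,\kappa_rS(x,\psi)/r\big)\quad\text{for all }x\in X,\tag{5}
$$
$$
\sum_{x\in X}2^{S(x,\psi)}\le c\,|X|.\tag{6}
$$
*Moreover, for every $u\in U$ and $\eta>0$,*
$$
\frac1A\sum_{x\in X(u)}g^2(e(x,\psi))\le b(R)+\eta+c\exp(-2r\eta^2).\tag{7}
$$

*Proof.* The type $e=e(x,\psi)$ has first marginal $R_I$, so $g^2(e)\le w(R_I,\mathcal I(e))$. This gives (5) when the score is $r\mathcal I(e)$. Otherwise $\kappa_rS/r\ge\log d$, and the right-hand side of (5) is $w(R_I,\infty)$.

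For (6) we use the usual count of strings by their joint type with a predictor (compare [19]). Fix a type $e$. Generate a string by drawing $i_t$ from $e(\cdot\mid j_t)$, where $j_t$ is the action prescribed by $\psi$, using any law if $e_J(j_t)=0$. Each $x$ with $e(x,\psi)=e$ has probability $2^{-rH_e(i\mid j)}$. There are thus at most $2^{rH_e(i\mid j)}$ such words, and together they contribute at most $2^{rH(R_I)}$ to the sum. Sum over $e$ and use (2).

For (7), first draw the $i_t$ independently with laws $R(\cdot\mid u_t)$. The conditional expected payoff at stage $t$ is at most $\max_j\sum_iR(i\mid u_t)g^2(i,j)$, and these bounds add up to $rb(R)$. So the average payoff exceeds $b(R)+\eta$ with probability at most $\exp(-2r\eta^2)$. By (2), the uniform law on $X(u)$ has density at most $c$ with respect to this product law. □

A *block* is a string of $\ell$ words. A *key* is a function $f$ from strings of fewer than $\ell$ words to $U$. It defines a law $P_f$ on blocks $y=(x_1,\dots,x_\ell)$: given the preceding words, $x_a$ is uniform on $X(f(x_1,\dots,x_{a-1}))$. A player who knows $f$ can thus compute, before each word, a reply that produces the type $R$.

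A *block strategy* $\varphi$ is a strategy for $r\ell$ stages. The score $S(y,\varphi)$ of a block is the sum of the scores of its words, each computed with the corresponding continuation of $\varphi$. We say that $\varphi$ *fits* $f$ if
$$
E_{y\sim P_f}\,2^{S(y,\varphi)}>(4c)^\ell .
$$
The next lemma shows that this is doubly exponentially unlikely.

**Lemma 3** *Let the values of $f$ be independent and uniform on $U$. For every block strategy $\varphi$,*
$$
\Pr(\varphi\text{ fits }f)\le\exp\big((1-2^\ell)/A\big).
$$

*Proof.* Put $V_\ell(f,\varphi)=(2c)^{-\ell}E_{P_f}2^{S(y,\varphi)}$, with $V_0=1$. We prove by induction on $\ell$ that, for every $\varphi$,
$$
E\exp(\lambda V_\ell(f,\varphi))\le \exp(\lambda)\qquad\text{for }0\le\lambda\le1/A.\tag{8}
$$
Let $\psi$ be the restriction of $\varphi$ to the first word, and let $f^x,\varphi^x$ be the continuations after a first word $x$. Then
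$$
V_\ell(f,\varphi)=\sum_{x\in X}a_xV_{\ell-1}(f^x,\varphi^x),\qquad a_x=\mathbf 1\{x\in X(f(\emptyset))\}\,\frac{2^{S(x,\psi)}}{2cA}.
$$
Since scores are truncated at $\log A$, each $a_x$ is at most 1. The sum $\Gamma=\sum_xa_x$ has $A$ nonzero terms, so $\Gamma\le A$. By (6),
$$
E\Gamma=\frac1{2c|X|}\sum_{x\in X}2^{S(x,\psi)}\le\frac12 .
$$
The keys $f^x$ are independent of one another and of $f(\emptyset)$. Condition on $f(\emptyset)$ and apply the induction hypothesis with the parameters $\lambda a_x\le1/A$. Using $\lambda\Gamma\le1$, we obtain
$$
E\exp(\lambda V_\ell)\le E\exp(\lambda\Gamma)\le1+2\lambda E\Gamma\le \exp(\lambda).
$$
This proves (8). Fitting means $V_\ell>2^\ell$, so the lemma follows from Markov's inequality with $\lambda=1/A$. □

### 4.4 Proof of Proposition 2

Suppose first that $H_Q(i\mid j)=0$. Then $b(Q)=w(Q_I,\infty)$. Take a pair $(x,u)$ whose type $R$ is within $\varepsilon$ of $Q$. Let $\sigma$ repeat $x$, and let the test repeat $u$ and reject any departure from $x$. Both claims hold with $\delta=\theta/2$.

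Assume from now on that $H_Q(i\mid j)>0$.

**The parameters.** If $r$-types $R$ tend to $Q$ as $r\to\infty$, then $\kappa_r\to\kappa(Q)$ by (2). We can therefore choose first a small $\eta\in(0,1)$, and then a large $r$ and an $r$-type $R$, such that
$$
\|R-Q\|\le\varepsilon,\qquad A\ge2,\qquad \log(4c)\le\eta r,\qquad c\exp(-2r\eta^2)\le\eta,
$$
and such that the number
$$
\gamma=\max\{b(R)+2\eta,\ w(R_I,\kappa_r(\theta+4\eta))\}
$$
satisfies
$$
\gamma+3\eta\le\max\{b(Q),w(Q_I,\kappa(Q)\theta)\}+\varepsilon.\tag{9}
$$
Fix $\delta>0$ with $2\delta<\theta$ and $3\delta\le\eta^2/r$. These quantities stay fixed as $k\to\infty$. Put
$$
\ell=\lfloor\sqrt k\rfloor,\quad B=\lfloor k/(r\ell)\rfloor,\quad k'=r\ell B,\quad N=\lceil2^{(\theta-2\delta)k}\rceil,\quad K=|J|\,|I|^{r\ell}.
$$
Then $k'=k-O(\sqrt k)$ and $K=2^{O(\sqrt k)}$.

**The keys.** Draw $N$ independent random keys. By Lemma 3, for large $k$ a given block strategy fits a given key with probability at most $1/(2N)$. It fits $K$ or more of the keys with probability at most $\binom NK(2N)^{-K}\le2^{-K}$. The number of block strategies is at most $|J|^{|I|^{r\ell}}<2^K$. Hence we can fix keys $f_1,\dots,f_N$ such that
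$$
\text{every block strategy fits }f_h\text{ for fewer than }K\text{ indices }h.\tag{10}
$$

**The strategy and the test.** The strategy $\sigma$ draws $\nu$ uniformly from $\{1,\dots,N\}$, draws $B$ independent blocks with law $P_{f_\nu}$, and repeats them cyclically.

The test stores an index $h$, initially 1, and the actions of player 1 in the current block. During each word it plays the string that $f_h$ assigns to the preceding words of the block. If the preceding actions do not form words, it plays arbitrarily. At the end of a block it keeps $h$ if the block is in the support of $P_{f_h}$. Otherwise it moves to $h+1$, or rejects if $h=N$.

If the test never rejects, its index is eventually constant, and from then on every word is played with type $R$. So it is an $R$-test. Against $\sigma$ its index never passes $\nu$. It has at most $N|I|^{r\ell}+1\le2^{(\theta-\delta)k}$ states for large $k$. This proves (a).

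**Two kinds of windows.** Let $\tau$ have $n\le2^{(\theta+\delta)k}$ states. Each state $m$ defines a block strategy $\varphi_m$. Number the blocks of the infinite play $1,2,\dots$, and let $G_t$ be the average payoff of player 2 in block $t$. Call block $t$ *informed* if the state $m$ at its start is such that $\varphi_m$ fits $f_\nu$.

The *window* at $t$ consists of blocks $t,\dots,t+B-1$. Given $\nu$, these blocks are independent with law $P_{f_\nu}$, since they are a cyclic rotation of the first $B$ blocks. Call $t$ *bad* if one of the following occurs.

1. Block $t$ is informed, and $G_t+\dots+G_{t+a-1}>a\gamma+\eta B$ for some $1\le a\le B$.
2. No block in the window at $t$ is informed, and $G_t+\dots+G_{t+B-1}>B\gamma$.

The state at the start of a window can depend on the whole content of the window. We therefore estimate each event for a fixed starting state and then sum over states.

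For the first event, fix a state $m$ and an index $h$, and run $\tau$ from $m$ on $B$ independent blocks with law $P_{f_h}$. Given the past, each word is uniform on some $X(u)$. By (7), its conditional expected average payoff is at most $\gamma$. By Hoeffding's inequality, the payoff inequality in event 1 holds for some $a$ with probability at most $B\exp(-2\eta^2\ell B)$.

By (10), there are at most $nK$ pairs $(m,h)$ such that $\varphi_m$ fits $f_h$, and each index has probability $1/N$. So the first event has probability at most
$$
\frac{nK}{N}\,B\exp(-2\eta^2\ell B)\le\exp\big(-\eta^2k/r+O(\sqrt k)\big).\tag{11}
$$

For the second event, again fix $m$ and $h$. Let $y_1,\dots,y_B$ be the blocks of the run from $m$, and let $\varphi^1,\dots,\varphi^B$ be the block strategies used. Each $\varphi^a$ is determined by the blocks before $y_a$. By the definition of fitting and successive conditioning,
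$$
E\prod_{a=1}^B\mathbf 1\{\varphi^a\text{ does not fit }f_h\}\,\frac{2^{S(y_a,\varphi^a)}}{(4c)^\ell}\le1.
$$
The product exceeds $n2^{\eta k}$ with probability at most $2^{-\eta k}/n$. Sum over $m$ and average over $h$. Outside an event of probability $2^{-\eta k}$, if the window has no informed block then its total score is at most
$$
\log n+\eta k+\ell B\log(4c)\le(\theta+4\eta)k',
$$
where the inequality holds for large $k$. By (5) and the concavity of $w(R_I,\cdot)$, its average payoff is then at most $w(R_I,\kappa_r(\theta+4\eta))\le\gamma$. So the second event has probability at most $2^{-\eta k}$.

Together with (11), this shows that for large $k$, uniformly in $t$ and $\tau$,
$$
\Pr(t\text{ is bad})\le\eta/B.\tag{12}
$$

**Cutting the play.** Fix $T$ and a realization of the play. We cut blocks $1,\dots,T$ into pieces, working from right to left. Suppose that blocks $1,\dots,t^*$ remain, with $t^*\ge B$, and consider the last $B$ of them. If none is informed, cut off all $B$. Otherwise cut off blocks $t,\dots,t^*$, where $t$ is the earliest informed block among them. Stop when fewer than $B$ blocks remain.

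Any two consecutive pieces contain at least $B$ blocks together. This is clear if one of them is of the first kind. If both are of the second kind, the left piece starts at an informed block. By the choice of $t$, that block lies before the $B$ blocks examined for the right piece. Hence there are at most $2T/B+1$ pieces.

A piece of length $a$ whose first block is not bad has total payoff at most $a\gamma+\eta B$. Every other piece, and the remainder, has total payoff at most $B$. Therefore
$$
\sum_{t=1}^TG_t\le T\gamma+\eta B\Big(\frac{2T}B+1\Big)+B+B\,\#\{t\le T: t\text{ is bad}\}.
$$
Take expectations, divide by $T$, and let $T\to\infty$. By (12), $g^2(\sigma,\tau)\le\gamma+3\eta$, and (9) gives (b). □

### 4.5 Proof of Theorem 1

**The first inclusion in (3).** Call $Q$ *sustainable* if the conclusion of Proposition 2 holds for every $\varepsilon>0$ with $g^2(Q)+\varepsilon$ on the right-hand side of (b). By that proposition, every $Q\in\mathcal O^*(\theta)$ is sustainable.

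Let $z=\lambda g(Q')+(1-\lambda)g(Q'')$, where $0\le\lambda\le1$, both distributions are sustainable, and
$$
g^1(Q')=g^1(Q'')=z_1\ge v(\theta),\qquad g^2(Q')\ge g^2(Q'').
$$
Fix $\varepsilon>0$, and take the corresponding strategies $\sigma',\sigma''$ and their tests. Decreasing $\delta$ preserves (a) and (b). We may thus use a common $\delta<\theta$ with $v(\theta-\delta)\le v(\theta)+\varepsilon$.

Let $\sigma=\lambda\sigma'+(1-\lambda)\sigma''$. The automaton $\tau$ has three phases.

1. It runs the first test, while counting stages modulo the period of $\sigma''$.
2. If that test rejects, it waits until the counter returns to zero and runs the second test.
3. If the second test also rejects, it starts the automaton of Lemma 1 for $\pi=-g^1$ and rate $\theta-\delta$.

For large $k$ it has at most $(k+2)2^{(\theta-\delta)k}\le2^{(\theta-\delta/2)k}$ states.

Against $\sigma$ the third phase is never reached, so $|g^1(\sigma,\tau)-z_1|\le\varepsilon$. Any sequence of player 1 either avoids the third phase and earns at most $z_1+\varepsilon$, or reaches it and earns at most $v(\theta-\delta)+o(1)\le z_1+2\varepsilon$.

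Against $\sigma'$ the first test never rejects, so $g^2(\sigma',\tau)\ge g^2(Q')-\varepsilon$. Against $\sigma''$ one of the two tests runs forever, so $g^2(\sigma'',\tau)\ge g^2(Q'')-\varepsilon$. Thus $g^2(\sigma,\tau)\ge z_2-\varepsilon$. By sustainability, no automaton with at most $2^{(\theta+\delta)k}$ states earns more than $z_2+\varepsilon$ against $\sigma$.

Hence $(\sigma,\tau)$ has payoff within $\varepsilon$ of $z$, and it is a $3\varepsilon$-equilibrium whenever $|\frac{\log n}k-\theta|\le\delta/2$.

**The second inclusion in (3).** Let $z\in E_G(\theta)$. Fix $\varepsilon>0$, and take $\delta$ and $(\sigma,\tau)$ from the definition, with $k$ large. Then $\tau$ is a mixture of automata with at most $2^{\theta k}$ states. Player 1 can obtain $v(\theta)$ against it, so $z_1\ge v(\theta)-2\varepsilon$.

Let $\omega(s)$ be the empirical distribution of the first $k^2$ actions of $s$. It is within $4/k$ of $p(s)$. For each value $\omega$ of positive probability, let $\sigma_\omega$ be the conditional law of $s$, and put $Q_\omega=Q(\sigma_\omega,\tau)$. Since $\sigma_\omega$ is a possible deviation of player 1,
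$$
g^1(Q_\omega)\le z_1+2\varepsilon.\tag{13}
$$

Player 2 has the following deviation. He follows $\tau$ for $k^2$ stages while computing $\omega$. He then takes whichever of two options is better given $\omega$.

- He continues with $\tau$, relabeling its actions optimally for $Q_\omega$. This yields $b(Q_\omega)$.
- He starts the automaton of Lemma 1 for $\pi=g^2$ and rate $\theta$. This yields at least $w((Q_\omega)_I,\theta)-o(1)$, because $p(s)$ is within $8/k$ of $(Q_\omega)_I$ on the support of $\sigma_\omega$.

The deviation needs $k^{O(1)}2^{\theta k}$ states, which is less than $2^{(\theta+\delta)k}$ for large $k$. Define
$$
\Phi(Q)=\max\{b(Q),w(Q_I,\theta)\}-g^2(Q).
$$
This function is continuous and nonnegative, and its zero set is $\mathcal O(\theta)$. For large $k$, the equilibrium condition gives
$$
E\,\Phi(Q_\omega)\le2\varepsilon.\tag{14}
$$

Let $\varepsilon\to0$, and let $\mu$ be a weak limit point of the laws of $Q_\omega$. Then $z_1\ge v(\theta)$ and $\int g(Q)\,d\mu=z$. By (14), $\mu$ is supported on $\mathcal O(\theta)$. By (13), $g^1(Q)\le z_1$ on its support, and since the mean is $z_1$, equality holds there. Finally, $z_2$ lies between the least and greatest values of $g^2$ on the support. Thus $z\in\Pi_\theta(\mathcal O(\theta))$.

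**Formula (4).** Deleting the message from a distribution on $(I\times C)\times J$ preserves payoffs and obedience, and does not increase mutual information. Conversely, given a law $p$ on $I\times C$, a distribution on $I\times J$ with the appropriate marginal can be lifted by drawing the message from $p(\cdot\mid i)$. The lift has the same mutual information.

So $G_C$ has the same $v$ and $d$ as $G$, and its function $w$ is that of $G$ evaluated at the marginal on $I$. The second inclusion in (3), applied to $G_C$, now gives $E_{G_C}(\theta)\subset\Pi_\theta(\mathcal O(\theta))$.

For the reverse inclusion, take $Q\in\mathcal O(\theta)$ and attach an independent uniform message. The action of player 1 then has conditional entropy at least $\log|C|\ge\log d$ given $j$. If $d\ge2$, this gives $\kappa=1$. If $d=1$, then $w$ does not depend on the rate. In both cases the lifted distribution belongs to the set $\mathcal O^*(\theta)$ of $G_C$, and the first inclusion in (3) applies. □

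## 5 Extensions

**Clocks and randomization.** Proposition 2(b) remains true for automata with time-dependent mixed actions and transitions, as defined in [11, Section 5], with the upper limit of expected average payoffs. Fixing the outcomes of all the lotteries leaves a deterministic time-dependent automaton. At the start of each block it has at most $n$ continuations, and the estimates in Section 4.4 apply unchanged. So our equilibria also withstand these deviations.

**Subexponential memory.** Suppose that $n_k\to\infty$ and $\log n_k=o(k)$. Then in every game, with no messages, the limits of $o(1)$-equilibrium payoffs of $G[k,n_k]$ form the polytope
$$
\{g(Q): Q\text{ is obedient and }g^1(Q)\ge v(0)\}.
$$
Necessity is Proposition 1. For sufficiency, take a large $r$, an $r$-type $R$ near $Q$, and a single $u\in U$. Player 1 repeats a cycle of $\lfloor k/r\rfloor$ independent uniform words from $X(u)$. Player 2 repeats $u$ and checks each word, which takes a bounded number of states. After a failure he plays forever one action, drawn at the outset from a mixed action that holds player 1 to $v(0)$.

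No deviation gives player 1 more than $\max\{g^1(R),v(0)\}$. For player 2, fix $\eta>0$ and take $r$ large. By (7) and Hoeffding's inequality, from any fixed state his average payoff over a cycle exceeds $b(R)+3\eta$ with probability exponentially small in $k$. A sum over the $n_k$ states completes the proof.

**A class of games that needs no messages.** Suppose that for some real $\lambda$ the function $g^1-\lambda g^2$ does not depend on $j$. Then $E_G(\theta)=\Pi_\theta(\mathcal O(\theta))$ for every $\theta>0$.

To see this, take $Q\in\mathcal O(\theta)$ and put $p=Q_I$. Choose $\theta'\ge\theta$ with $w(p,\theta')=g^2(Q)$, and let $Q^*$ attain $w(p,\theta')$. Then $g(Q^*)=g(Q)$. By Section 4.5 it suffices to show that $Q^*$ is sustainable.

Take a small $\delta$, a large $r$, an $r$-type $R$ near $Q^*$, and $F=\lfloor2^{(\theta-2\delta)r}\rfloor$ independent uniform elements $u_1,\dots,u_F$ of $U$. Let $\mu$ be the average of the uniform laws on the sets $X(u_a)$. A word drawn from one of these sets belongs in expectation to at most $FA/|X|$ of the others. By Jensen's inequality, for some choice of the $u_a$,
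$$
H(\mu)\ge\log(FA)-\log(1+FA/|X|)\ge\min\{\log(FA),\log|X|\}-1.
$$
By (2), this gives $H(R_I)-H(\mu)/r\le\theta'-\theta+3\delta$.

Let $\sigma$ repeat $\lfloor k/r\rfloor$ independent words with law $\mu$. The test tries in turn all concatenations of $\lfloor k/r\rfloor$ of the strings $u_a$, one cycle at a time. It keeps a concatenation as long as every word is played with type $R$, and rejects when none is left. For large $k$ this takes at most $2^{(\theta-\delta)k}$ states.

We now use [11, Proposition 2]. Suppose that a random string of length $m$ has expected empirical distribution $q$ and entropy $mH$, and that player 2 selects one of $n$ strategies after seeing it. That proposition bounds his expected average payoff by $w(q,\frac{\log n}m+H(q)-H)$. Applied to each cycle, with $n\le2^{(\theta+\delta)k}$ and $k$ large, it bounds his payoff against $\sigma$ by $w(R_I,\theta'+5\delta)$. This can be made arbitrarily close to $g^2(Q^*)$, as required.

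## 6 Open problems

We do not know whether the second inclusion in (3) is an equality in every game without messages. The factor $\kappa$ comes from truncating scores at $\log A$, which Lemma 3 needs.

The second inclusion uses a deviation with $O(\log k)$ additional bits of memory. For approximate equilibria of a single game $G[k,n]$ our constructions still apply, but we have only the converse in Proposition 1, with $\operatorname{vex}w$ in place of $w$. The two bounds agree in the example of Section 3. We have not determined whether they always give the same payoffs, or which of these payoffs are limits of exact equilibrium payoffs.
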